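\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{mathrsfs,natbib}

\begin{document}
\begin{frontmatter}
\title{A short proof of the generalized Kalman duality principle for linear
non-causal time-varying differential-algebraic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Zhuk's duality theorem for linear
minimax estimation in the equation $(Fx)_t=C(t)x+f$, $Fx(t_0)=0$, on a finite
interval. The matrix $F$ is constant and may be rectangular, and the other
coefficients are continuous. The input and the zero-mean observation noise obey
quadratic bounds with positive definite weights. The theorem says that a linear
estimate of $\langle\ell,Fx(T)\rangle$ has finite worst-case error exactly when
the adjoint equation is solvable, and that the error is then the minimum of a
quadratic cost over the adjoint solutions. The proof rests on one ordinary
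integration by parts and one use of the Riesz representation theorem. It needs
neither the theory of closed operators nor convex duality.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Models of electrical networks, mechanisms and chemical plants often combine
dynamics with algebraic constraints, and so take the form of
differential-algebraic equations (DAEs). We consider the linear DAE
\begin{equation}\label{eq:intro}
(Fx)_t(t)=C(t)x(t)+f(t),\qquad Fx(t_0)=0 .
\end{equation}
The task is to estimate $\langle\ell,Fx(T)\rangle$ from noisy observations when
only a bound on $f$ is known. Earlier work falls into two groups, according to
whether \eqref{eq:intro} reduces to an ordinary differential equation.

{\bf 1.1 Causal DAEs.}
For $F=I$, the best linear estimate is found by solving a linear-quadratic
control problem for the adjoint equation. This is the duality of
\citet{KB1961}; for minimax estimates see \citet{Nak1978}. A DAE with constant
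coefficients and a regular pencil $sF-C$ can be handled through the canonical
form of the pencil, as in \citet{Gerdin2007}.

{\bf 1.2 Non-causal DAEs.}
For general $F$ and $C(t)$, an input may produce no solution of
\eqref{eq:intro} or infinitely many, and the inputs that produce a solution
need not form a closed set. \citet[Theorem~3]{Zhuk2010a} proved that duality
nevertheless holds for every constant $F$ and continuous $C(t)$, under
ellipsoidal bounds on the input and the noise. The statement also appears in
the report \citet{Zhuk2008}. \citet[Theorem~2]{Zhuk2010b} allows an uncertain
initial state, and \citet{ZP2016} treat constant coefficients with
deterministic noise, on finite and infinite horizons.\footnote{The principle is
also the subject of \citet{Zhuk2013}. Our comparison is with the proofs in
\citet{Zhuk2010a,Zhuk2010b}; we have not examined those in \citet{Zhuk2013} or
\citet{ZP2016}.}

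The proofs in \citet{Zhuk2010a,Zhuk2010b} regard $Lx=(Fx)_t-Cx$ as an unbounded
operator in $\mathbb L_2$, and each imports four results. Two come from
\citet{Zhuk2007}: a generalized integration-by-parts formula, and the
closedness of $L$ together with a description of its adjoint. Two are formulas
of convex duality from \citet{Zhuk2009}. With $G$ the set of allowed inputs,
the first gives the support function of $L^{-1}(G)$ and yields the finiteness
criterion. The second gives the support function of the intersection of $G$
with the range of $L$, under an interior-point condition, and yields the value
of the error.

The contribution of this paper is a proof of the same theorem
(Theorem~\ref{t:dual}) that imports none of these results. We view the mean
estimation error as a linear function of the input $f=Lx$. If the worst-case
error is finite, this function is well defined and bounded, so it is the inner
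product with some $z$. A single test function shows that $z$ solves the adjoint
DAE, terminal condition included. The same $z$ minimizes the dual cost, so the
criterion and the value of the error are obtained together.

The ingredients are classical. Representing a functional defined on the range
of an operator is the usual way to characterize the range of the adjoint; see
\citet{Douglas1966} and \citet{Seb1983}. The choice of test function goes back
to \citet{dBR1879}. Adjoints of descriptor equations are computed from their
integral form in \citet{Bamieh2024}, among others. The treatment of the noise
in Step~1 below and the use of the projector $F^+F$ follow
\citet{Zhuk2010a,Zhuk2010b}. Step~2 proves directly the part of the theory of
\citet{Zhuk2007} that the theorem needs. We do not discuss the recursive
algorithms of \citet{Zhuk2010a}.

\emph{Notation}: $E$ is the expectation, $\langle\cdot,\cdot\rangle$ the
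Euclidean inner product and $F'$ the transpose of $F$. Of the pseudoinverse
$F^+$ we use only $FF^+F=F$. The space $\mathbb L_2$ consists of the
square-integrable vector functions on $[t_0,T]$, and $\mathbb H^1$ of the
absolutely continuous ones with derivative in $\mathbb L_2$; dimensions are
clear from the context. We write $(a,b)=\int_{t_0}^T\langle a,b\rangle dt$ and
$\|a\|_S^2=(Sa,a)$. Functions equal almost everywhere are identified, and
values such as $Fx(T)$ refer to the continuous representative of $Fx$.

\section{Linear minimax estimation for non-causal DAEs}
Let $t_0<T$ be real numbers and let $F\in\mathbb R^{m\times n}$. Let
$C(t)\in\mathbb R^{m\times n}$, $H(t)\in\mathbb R^{p\times n}$,
$Q(t)\in\mathbb R^{m\times m}$ and $R(t)\in\mathbb R^{p\times p}$ be continuous
on $[t_0,T]$, with $Q(t)$ and $R(t)$ symmetric and positive definite. Put
\begin{gather*}
\mathscr D=\{x\in\mathbb L_2:\ Fx\in\mathbb H^1,\ Fx(t_0)=0\},\\
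Lx=(Fx)_t-Cx .
\end{gather*}
The state $x\in\mathscr D$ and the observation $y$ satisfy
\begin{equation}\label{eq:dae}
Lx=f,\qquad y=Hx+\eta .
\end{equation}
The state and the input are deterministic, and $\|f\|_Q\le1$. The noise $\eta$
belongs to the class $W$ of measurable random processes with $E\eta(t)=0$ and
$E\|\eta\|_R^2\le1$. Neither existence nor uniqueness of $x$ for a given $f$ is
assumed.

\begin{defn}
For $\ell\in\mathbb R^m$ and $u\in\mathbb L_2$, the worst-case error of the
estimate $(u,y)$ is
\[
\sigma(u,\ell)=\sup E\bigl[\langle\ell,Fx(T)\rangle-(u,y)\bigr]^2 ,
\]
the supremum being over $\eta\in W$ and $x\in\mathscr D$ with $\|Lx\|_Q\le1$.
The \emph{$\ell$-error} is $\hat\sigma(\ell)=\inf_u\sigma(u,\ell)$, and a
minimizer $\hat u$ is an \emph{$\ell$-estimation}. The \emph{minimax observable
subspace} is $\mathcal L(T)=\{\ell:\hat\sigma(\ell)<\infty\}$.
\end{defn}

\subsection{The duality principle}
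A solution of the adjoint DAE
\begin{equation}\label{eq:adj}
(F'z)_t=-C'z+H'u,\qquad F'z(T)=F'\ell
\end{equation}
is a function $z\in\mathbb L_2$ with $F'z\in\mathbb H^1$ that satisfies both
equalities. The homogeneous adjoint DAE is the case $u=0$, $\ell=0$.

\begin{thm}[Generalized Kalman duality; Zhuk]\label{t:dual}
Let $\ell\in\mathbb R^m$ and $u\in\mathbb L_2$. Under the assumptions above,
$\sigma(u,\ell)$ is finite if and only if \eqref{eq:adj} has a solution. For
any solution $z$,
\begin{equation}\label{eq:cost}
\sigma(u,\ell)=\min_v\|z-v\|_{Q^{-1}}^2+\|u\|_{R^{-1}}^2 ,
\end{equation}
where $v$ ranges over the solutions of the homogeneous adjoint DAE, and the
minimum is attained.
\end{thm}

Letting $u$ vary, we get
\[
\mathcal L(T)=\{\ell:\ \text{\eqref{eq:adj} holds for some } u,z\}.
\]
For $\ell\in\mathcal L(T)$, minimax estimation is therefore the optimal control
problem with cost \eqref{eq:cost} and constraint \eqref{eq:adj}.

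\begin{pf}
Define
\begin{gather*}
e(x)=\langle\ell,Fx(T)\rangle-(u,Hx),\\
s=\sup\{|e(x)|:\ x\in\mathscr D,\ \|Lx\|_Q\le1\}\in[0,\infty].
\end{gather*}

\emph{Step 1: the noise.}
The estimation error is $e(x)-(u,\eta)$. Since $E(u,\eta)=0$, its mean square
is $e(x)^2+E(u,\eta)^2$. The Cauchy--Schwarz inequality gives
$E(u,\eta)^2\le\|u\|_{R^{-1}}^2$. Equality holds trivially if $u=0$, and
otherwise for $\eta=\pm R^{-1}u/\|u\|_{R^{-1}}$ with a fair random sign. Hence
\begin{equation}\label{eq:split}
\sigma(u,\ell)=s^2+\|u\|_{R^{-1}}^2 .
\end{equation}

\emph{Step 2: a function $z\in\mathbb L_2$ solves \eqref{eq:adj} if and only if}
\begin{equation}\label{eq:rep}
e(x)=(z,Lx)\quad\text{for all }x\in\mathscr D .
\end{equation}
Given $z\in\mathbb L_2$, define $w\in\mathbb H^1$ by
\begin{equation}\label{eq:w}
w(t)=F'\ell+\int_t^T(C'z-H'u)\,d\tau .
\end{equation}
Then \eqref{eq:adj} says exactly that $F'z=w$. The difference
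$\Delta(x)=e(x)-(z,Lx)$ is linear in $x$ and equals
\begin{equation}\label{eq:delta}
\Delta(x)=\langle\ell,Fx(T)\rangle-(w_t,x)-(z,(Fx)_t).
\end{equation}
If $x\in\mathbb H^1$ and $x(t_0)=0$, the first term is
$\langle w(T),x(T)\rangle=(w_t,x)+(w,x_t)$. For such $x$, therefore,
\begin{equation}\label{eq:test}
\Delta(x)=(w-F'z,x_t).
\end{equation}

Suppose \eqref{eq:rep} holds. Taking $x(t)=\int_{t_0}^t(w-F'z)\,d\tau$ in
\eqref{eq:test} gives $F'z=w$.

Conversely, suppose $F'z=w$. Write $x\in\mathscr D$ as $x=F^+Fx+k$, so that
$Fk=0$. The function $F^+Fx$ lies in $\mathbb H^1$ and vanishes at $t_0$, so
$\Delta(F^+Fx)=0$ by \eqref{eq:test}. By \eqref{eq:delta},
$\Delta(k)=-(w_t,k)$. This is zero as well: $w$, and hence $w_t$, takes values
in the range of $F'$, which is orthogonal to the kernel of $F$. Thus
\eqref{eq:rep} holds.

\emph{Step 3: the value of $s$.}
By \eqref{eq:rep} and the Cauchy--Schwarz inequality, every solution $z$ of
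\eqref{eq:adj} satisfies
\begin{equation}\label{eq:weak}
s\le\|z\|_{Q^{-1}} .
\end{equation}
In particular, $s<\infty$ if a solution exists.

Conversely, let $s<\infty$. For $x\in\mathscr D$, apply the definition of $s$
to $x/\rho$ with $\rho>\|Lx\|_Q$, and let $\rho\downarrow\|Lx\|_Q$. This gives
\[
|e(x)|\le s\,\|Lx\|_Q .
\]
So $Lx\mapsto e(x)$ is a well-defined linear functional of norm at most $s$ on
the subspace $L\mathscr D$ of the Hilbert space $(\mathbb L_2,\|\cdot\|_Q)$.
Extend it by continuity to the closure of $L\mathscr D$. The Riesz
representation theorem gives $q$ in this closure with $\|q\|_Q\le s$ and
$e(x)=(Qq,Lx)$ for all $x\in\mathscr D$. By Step~2, $z_*=Qq$ solves
\eqref{eq:adj}, and $\|z_*\|_{Q^{-1}}=\|q\|_Q\le s$. With \eqref{eq:weak} we
obtain
\[
s=\min\{\|z\|_{Q^{-1}}:\ z\text{ solves \eqref{eq:adj}}\}.
\]
If $z$ is one solution of \eqref{eq:adj}, the solutions are exactly the
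functions $z-v$ with $v$ a homogeneous solution. The theorem now follows from
\eqref{eq:split}.
\end{pf}

\begin{rem}
The argument also gives the version with uncertain initial state
\citep[Theorem~2]{Zhuk2010b}. Drop the condition $Fx(t_0)=0$ and assume
$\langle Q_0Fx(t_0),Fx(t_0)\rangle+\|f\|_Q^2\le1$, with $Q_0$ symmetric and
positive definite. Every $x\in\mathbb L_2$ with $Fx\in\mathbb H^1$ is the sum
of the constant $F^+Fx(t_0)$ and an element of $\mathscr D$. For a constant
$a$, \eqref{eq:delta} gives $\Delta(a)=\langle w(t_0),a\rangle$. Hence, for
$d\in\mathbb R^m$, the identity
\[
e(x)=\langle d,Fx(t_0)\rangle+(z,Lx)
\]
holds for all these $x$ if and only if $z$ solves \eqref{eq:adj} and
$F'd=F'z(t_0)$. Steps~1 and~3, with the pair $[Fx(t_0),Lx]$ in place of $Lx$,
give
\[
\sigma(u,\ell)=\min_{d,z}\bigl\{\langle Q_0^{-1}d,d\rangle
+\|z\|_{Q^{-1}}^2\bigr\}+\|u\|_{R^{-1}}^2 .
\]
The minimum is over the $d,z$ just described, and it is $+\infty$ exactly when
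\eqref{eq:adj} has no solution.
\end{rem}

\subsection{Existence of the optimal estimate}
In \citet{Zhuk2010a} the $\ell$-error is defined as the value of $\sigma$ at a
minimizer. The following known fact \citep[Proposition~4]{Zhuk2010b} shows that
this agrees with our definition. The integral form \eqref{eq:w} gives it
without regularization.

\begin{cor}
For each $\ell\in\mathcal L(T)$ there is exactly one $\ell$-estimation.
\end{cor}

\begin{pf}
The pairs $z,u$ that satisfy \eqref{eq:adj} are the zeros of $F'z-w$, which is
a continuous affine map from $\mathbb L_2\times\mathbb L_2$ to $\mathbb L_2$.
They form a closed affine set, nonempty because $\ell\in\mathcal L(T)$. This
set has exactly one point $\hat z,\hat u$ minimizing the squared Hilbert norm
$\|z\|_{Q^{-1}}^2+\|u\|_{R^{-1}}^2$. By Theorem~\ref{t:dual}, each finite value
$\sigma(u,\ell)$ is the attained minimum of this quantity over the solutions
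$z$ of \eqref{eq:adj}. So $\hat u$ is the only minimizer of
$\sigma(\cdot,\ell)$.
\end{pf}

\subsection{Example: a non-causal time-varying DAE}
We illustrate the proof on the system studied in \citet{Zhuk2010a}, taking
$Q=I$ and $R=1$. For a continuous function $c$, let
\[
F=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
C(t)=\begin{pmatrix}-1&1\\c(t)&0\end{pmatrix},\quad
H=\begin{pmatrix}0&1\end{pmatrix}.
\]
Equation \eqref{eq:adj} becomes
\[
(z_1)_t=z_1-cz_2,\qquad z_1=u,\qquad z_1(T)=\ell_1 .
\]
Thus $\sigma(u,\ell)$ is finite exactly when $u\in\mathbb H^1$, $u(T)=\ell_1$
and $u-u_t=cz_2$ for some $z_2\in\mathbb L_2$. The minimization in
\eqref{eq:cost} sets $z_2=0$ wherever $c=0$, so
\[
\sigma(u,\ell)=2\int_{t_0}^Tu^2dt
+\int_{\{c\ne0\}}\Bigl(\frac{u-u_t}{c}\Bigr)^2dt .
\]
For $c\equiv1$ we have
\[
L\mathscr D=\{f\in\mathbb L_2:\ f_2\in\mathbb H^1,\ f_2(t_0)=0\},
\]
which is dense in $\mathbb L_2$ but not closed. If also $\ell_1=1$ and
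$u\equiv1$, the vector $q$ of Step~3 has $q_1=q_2\equiv1$ and lies outside
$L\mathscr D$. The passage to the closure in Step~3 is therefore needed.

\end{document}
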